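# How Much Must Pretraining Supply for Rewards to Teach the Rest?

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained model can beat chance on a long computation while solving almost none of its instances. We show that terminal rewards can complete such a model. The task applies $H$ random operations, each an unknown permutation of $q$ states. The learner may run an arbitrary base policy and receives one correctness bit per fresh, full-length prompt. For every primitive mechanism and every horizon, a polynomial-time learner turns any inverse-polynomial edge over chance into success $1-\epsilon$. For a general permutation mechanism, it raises success to the next level permitted by the mechanism's invariant partitions. This characterizes what pretraining must supply, with no assumption on the source data: statistical reward learners can solve a primitive task efficiently if and only if the source data alone efficiently yield a short list containing a policy with such an edge. The method extends to irreversible operations and to rapidly mixing automata with hidden states. In the sequential family of Yang and Li, it determines up to constants the fraction of the mechanism that source data may leave unseen.

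## 1 Introduction

Training on terminal rewards succeeds from some pretrained models and stalls from others. Which property of the model, or of the data behind it, decides the outcome? Yang and Li (2026) study this question for sequential state computation and prove results at two extremes. A learner that solves linear equations over $\mathbb F_2$ needs source data only for two bits that rewards conceal. A gradient-trained network succeeds once source data have taught it every transition, leaving rewards to select the first operation.

A pretrained model may lie anywhere between these extremes. It may be correct on a small unknown set of prompts, or carry a faint signal about one feature of the answer. It need not store anything resembling a transition table. Some help from pretraining is necessary, because learning unknown permutations from the endpoints of random words is hard for statistical-query methods (Giapitzakis et al., 2025). We determine how much help suffices.

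**Any edge can be completed.** Suppose the operations preserve no nontrivial partition of the states. Any policy with success $1/q+\epsilon$ can then be completed to a nearly perfect one in time polynomial in $1/\epsilon$ and the task size. The learner sees no short prompts, chosen prompts or intermediate states. The guarantee holds for each mechanism and each base policy separately.

**An exact requirement on source data.** The first informative statistic that a reward learner requests already defines a policy with an edge, and it is computed without rewards. An edge is therefore necessary as well as sufficient for statistical learners.

**A self-reduction that is never identified.** Deleting the last operation of a prompt and inserting a new first one gives another full-length prompt. The two answers are related through the unknown mechanism. We repeatedly train a small wrapper that exploits this relation. The trained wrappers need not recover it. Nevertheless, strong concavity of the objective forces the average policy to be almost invariant under it, and invariant policies can be decoded.

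**Contributions.**

- A weak-to-strong theorem for all permutation mechanisms on a fixed prompt distribution (Theorem 4.1), with versions for irreversible operations and hidden states (Theorems 4.2 and 4.3).
- A characterization of the source data that make a task learnable by statistical reward learners, and a dichotomy for unrestricted learners (Theorems 5.1 and 5.2).
- Consequences for mechanism identification, held-out prompts and the amount of source data (Sections 5.2 and 5.3).

## 2 Related Work

### 2.1 Reward learning from a base model

Our division into mechanism, task rule, source data and terminal feedback follows Yang and Li (2026). The closest positive result we know is by Rajaraman et al. (2026). They learn semiautomata from a reference model with coverage on short blocks, using subproblems designed by the learner. Their setting allows large state spaces and general prompt laws. Ours is polynomial in the number of states, but needs neither subproblems nor any competence on short instances. Ran-Milo et al. (2026) also rely on simple training instances. Mousavi-Hosseini and Erdogdu (2026) show in a different model that improving on the base policy can take exponentially many rewards.

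### 2.2 From weak to strong prediction

Boosting needs a weak learner on reweighted distributions (Schapire, 1990), and amplification under the uniform distribution needs one on other target functions (Boneh and Lipton, 1993). We have one predictor, one target and one distribution. Self-correction and local list decoding use a known algebraic structure on the domain (Goldreich and Levin, 1989; Blum, Luby and Rubinfeld, 1993; Babai et al., 2018). Here the relations among the operations are unknown. Search-to-decision reductions for random local functions (Applebaum, 2012; Tan and Vasudevan, 2025) are the nearest analogue of Theorem 5.2, for a known predicate of small arity. Efficient learners from word endpoints are known for automata with random transition tables (Angluin and Chen, 2015; Cheng, 2026). Our tables are worst-case.

### 2.3 Borrowed tools

Kearns, Roth and Ryu (2025) bound the distances between successive predictors by their total improvement. Lemma B.1 adapts this argument so that each predictor is compared with an unknown transformation of its predecessor. Each round uses the method of Frank and Wolfe (1956). The necessity arguments use the null simulation and parity orthogonality of Blum et al. (1994) and the hybrid argument of Yao (1982).

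## 3 Framework and Preliminaries

**Worlds and prompts.** Let $S$ contain $q\ge2$ states and $\Sigma$ contain $k$ operations. A *mechanism* consists of maps $T_a:S\to S$, and $T_w=T_{w_H}\circ\cdots\circ T_{w_1}$. A *task rule* consists of a permutation $\eta$ of $S$ and a permutation $A_c$ for each *closing symbol* $c\in C$. The mechanism and task rule together form the unknown *world*.

A prompt is $x=(s,w,c)$. The state $s$ and the uniform word $w\in\Sigma^H$ are independent, and $c\sim\kappa(\cdot\mid w)$. The learner can sample the law of $s$ and the kernel $\kappa$. The target is
$$y^*(x)=A_cT_w\eta(s).$$
Closing symbols allow training supports restricted by a checksum. A task is *plain* if $|C|=1$ and the task rule consists of identities.

In a *permutation world*, every $T_a$ is a permutation and $s$ is uniform. In a *stationary world*, the chain $\bar T$ that applies a uniform operation is irreducible, and $\eta(s)$ has its stationary law $\mu$. In a permutation world, $\mu$ denotes the uniform law.

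**Policies and rewards.** A policy $\pi(y\mid x)$ is any randomized map from prompts to states, accessed by sampling. Put
$$p_\pi(x)=\pi(y^*(x)\mid x),\qquad J(\pi)=\mathbb E\,p_\pi(x).$$
A reward query presents a fresh prompt and reports whether one submitted answer is correct. The learner may run its own policies on any prompt, but cannot choose the prompts that are scored.

**Statistical learners.** A statistical query (Kearns, 1998) is a randomized procedure $\phi(x,y)\in[-1,1]$ with a tolerance $\tau$. A valid reply is any number within $\tau$ of $\mathbb E\phi(x,y^*(x))$. Any bounded statistic of a prompt, a rollout and its reward has this form. The model therefore covers policy-gradient methods that tolerate inverse-polynomial gradient error, whatever their architecture; see Abbe et al. (2021) for its relation to minibatch training.

Conversely, submit a uniform answer $Y$, observe the reward $R$ and average $qR\,\phi(x,Y)$. This answers a statistical query with $O(q^2\tau^{-2}\log(1/\delta))$ rewards, except with probability $\delta$. All our learners can thus run on ordinary sampled rewards.

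A learner has *budget* $N$ if $N$ bounds its running time, number of queries and inverse tolerance, as well as the time to run each query procedure and its output policy. Real arithmetic operations and calls to given samplers have unit cost. Throughout, $\epsilon,\delta\in(0,1)$, and "polynomial" includes dependence on $q,k,|C|,H,1/\epsilon$ and $\log(1/\delta)$.

**Levels.** In a permutation world, a partition $\mathcal B$ of $S$ is *invariant* if each $T_a$ maps cells onto cells. Its *level* is $|\mathcal B|/q$. This is the success of a policy that tracks the cell exactly and guesses within it. Let $\lceil t\rceil_T$ be the least level that is at least $t$.

If the operations generate a transitive group, cells have equal sizes, so no level lies in $(1/2,1)$. If the group is *primitive*, the only levels are $1/q$ and $1$. Mechanisms that generate the symmetric group are primitive.

## 4 From a weak policy to a complete computation

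### 4.1 What rewards can complete

**Theorem 4.1 (Completion from terminal rewards).** *There is a statistical learner with polynomial budget such that, for every permutation world and every base policy $\pi_0$, with probability at least $1-\delta$ its output $\hat\pi$ satisfies*
$$J(\hat\pi)\ \ge\ \big\lceil J(\pi_0)-\epsilon\big\rceil_T-\epsilon .$$
*In particular, $J(\hat\pi)\ge1-\epsilon$ in each of the following cases:*

1. *the mechanism is primitive and $J(\pi_0)>1/q+\epsilon$;*
2. *the mechanism is transitive and $J(\pi_0)>1/2+\epsilon$.*

**Reading the theorem.** The learner is given neither the group nor its invariant partitions. The base policy may depend on the world in any way, and its errors may be adversarial. No relation between the horizon and a mixing time is required.

**A one-bit example.** Let $S=\mathbb F_2$ and $T_a(s)=s+\theta_a$ in a plain task. Then
$$y^*(s,ua)=y^*(s,bu)+\theta_a+\theta_b .$$
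Run the base policy on $(s,bu)$ and correlate its answer with the target of $(s,ua)$. For a letter $b$ on which the policy has an edge, the sign reveals $\theta_a+\theta_b$. This direct argument does not extend to general mechanisms. A weak policy may predict only one feature of the answer from one initial state, and one comparison then reveals little about the operations.

### 4.2 A learner built from wrappers

Write the current prompt as $x'=(s',ua,c')$ with $u\in\Sigma^{H-1}$, and call $j=(s',a,c')$ its *header*. A *deterministic wrapper* consists of two tables, $\mathrm{in}$ and $\mathrm{out}$. Given a policy $\pi$, it acts as follows.

1. Read $(s,b)=\mathrm{in}(j)$ and draw $c\sim\kappa(\cdot\mid bu)$.
2. Draw $y\sim\pi(\cdot\mid s,bu,c)$.
3. Answer $\mathrm{out}(j,c,y)$.

A *wrapper* $W$ is a mixture of deterministic wrappers, and $W\pi$ is the resulting policy. In round $t$ the learner approximately maximizes
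$$\Phi(W\pi_t),\qquad \Phi(\pi)=J(\pi)-\tfrac\gamma2\|\pi\|^2, \tag{4.1}$$
over wrappers, and calls the result $\pi_{t+1}$. Here $\|\pi\|^2=\mathbb E\sum_y\pi(y\mid x)^2$, so the objective is reward with a small quadratic entropy bonus. After $n$ rounds the learner forms $\bar\pi=\frac1n\sum_{t<n}\pi_t$. A sample from $\bar\pi$ costs fewer than $n$ wrapper steps and one call to $\pi_0$.

**Why the errors become symmetric.** One wrapper, the *honest wrapper* $U$, undoes a random first operation and applies the true last one. It never decreases $\Phi$. By strong concavity, a trained wrapper can depart from $U\pi_t$ only by increasing $\Phi$, and $\Phi$ is bounded. Hence $\bar\pi\approx U\bar\pi$.

Each application of $U$ frees the policy's error from one more letter of the prompt. A policy fixed by $U$ therefore perturbs the initial state at random and then executes all $H$ operations exactly. The perturbation commutes with the mechanism. The states that it fails to distinguish form an invariant partition, and the rest of the error can be removed.

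### 4.3 Irreversible operations and hidden states

When operations can merge states, we change the regularizer to $\mathbb E\,p_\pi(x)^2$. The objective becomes a positive combination of pass@1 and pass@2. Let $t_*\ge1$ be a known bound on $\|\sum_{i<\ell}(\bar T^i(r,\cdot)-\mu)\|_1$ over all $r$ and $\ell$. Every irreducible chain has such a bound, and a constant times the mixing time suffices.

**Theorem 4.2 (Average success becomes per-prompt success).** *In every stationary world, a statistical learner with budget polynomial also in $t_*$ turns any $\pi_0$ into a policy $\bar\pi$ with*
$$\Pr_x\big[p_{\bar\pi}(x)\ge J(\pi_0)-\epsilon\big]\ge1-\epsilon .$$
*If $J(\pi_0)>1/(B+1)+2\epsilon$ for an integer $B\ge1$, then the $B$ most frequent answers among $O(\epsilon^{-2}\log(q/\epsilon))$ samples of $\bar\pi$ contain the target with probability at least $1-2\epsilon$.*

For example, a policy that solves 51% of prompts and always fails on the others can be trained until its majority vote solves nearly all of them.

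Under rapid mixing, the states need not be visible at either end.

**Theorem 4.3 (Hidden states and binary answers).** *Fix $k$ and $\lambda\in(0,1)$. Let the prompt be a uniform $w\in\Sigma^H$ with target $f(w)=o(T_ws_0)$. The permutations $T_a$, the state $s_0$ and the map $o:S\to\{0,1\}$ are unknown. Suppose that, for every $d$, applying $d$ uniform operations to any ordered pair of distinct states gives a law within $\ell_1$ distance $q^2\lambda^d$ of uniform on such pairs. If $\pi_0$ beats the better constant answer by $2\epsilon$, then a statistical learner with budget $\mathrm{poly}(q,H,1/\epsilon)$ reaches success $1-\epsilon$.*

## 5 What source data must supply

### 5.1 An edge is necessary and sufficient

Part of the answer may be public. Let $\Lambda(x)$ be a known, efficiently computable list of $B$ states that always contains $y^*(x)$. The *edge* of a policy is $J(\pi)-1/B$. Call a permutation world *indecomposable* if it has no level in $(1/B,1)$. This includes every primitive world with $\Lambda(x)=S$ and every transitive world with $B=2$.

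Let $O$ denote everything available before reward training, including source records and inherited weights. We assume nothing about how $O$ was produced.

**Theorem 5.1 (Characterization of useful source data).** *The following hold in every indecomposable world and for every $O$.*

1. *Given at most $N$ policies, one of which has edge at least $1/N$, a statistical learner with budget polynomial also in $N$ reaches success $1-\epsilon$ with probability at least $1-\delta$.*
2. *Each statistical learner of budget $N$ has an associated procedure that uses no rewards and maps $O$ to at most $2N+1$ policies, in time polynomial also in $N$. Suppose the learner, given $O$, reaches edge $1/N$ with probability at least $2/3$ under all valid replies. Then, with probability at least $1/2$, one of these policies has edge at least $1/(4BN)$.*

For statistical learners, three goals are therefore equivalent up to polynomial factors: solving the task with rewards, beating chance with rewards, and listing without rewards a policy that beats chance.

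Other learners satisfy a dichotomy. *Placebo rewards* score each answer against a fresh uniform element of $\Lambda(x)$, so they do not depend on the world.

**Theorem 5.2 (Distinguishable rewards suffice).** *Fix an indecomposable world and source data $O$. Suppose an algorithm runs in time $N$ and outputs a bit whose mean differs by at least $1/N$ between true and placebo rewards. Then a learner built from this algorithm reaches success $1-\epsilon$ with probability at least $1-\delta$, in time polynomial also in $N$.*

Thus either the task can be solved efficiently, or every efficient training run is computationally indistinguishable from the same run on placebo rewards. This includes sampled Adam with any efficiently computable architecture.

### 5.2 One transition identifies the mechanism

Success at one horizon need not determine the table. In the one-bit example with even $H$, flipping every $\theta_a$ changes no reward. In a plain task, one observation removes all ambiguity of this kind.

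**Proposition 5.3 (Identification).** *Consider a plain permutation world whose chain $\bar T$ is irreducible and aperiodic. There is $\epsilon_0=1/\mathrm{poly}(q,k,1/\delta)$ with the following property. From any policy with success at least $1-\epsilon_0$ and any one entry $T_b(s)=s'$, the whole mechanism can be recovered in polynomial time with probability at least $1-\delta$.*

With Theorem 4.1, an edge and one source transition give exact execution at every length for every aperiodic primitive mechanism.

### 5.3 The sequential family

In the family of Yang and Li, states and operations lie in $\mathbb F_2\times Z$, where $Z$ is a binary vector space of size $m$. Operation $(i,v)$ acts by
$$(e,z)\mapsto(e+i+\theta_{v,z},\ z+v).$$
An unknown first operation precedes the displayed suffix. Each operation has a balanced binary tag. Training suffixes have even total tag, and held-out suffixes have odd total tag.

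This is a transitive permutation world. The unknown first operation is $\eta$, the next $H$ operations form $w$, and the last operation is the closing symbol. Their horizon is our $H+2$. Any endpoint can be submitted along a path that passes their public checks, so their verifier supplies our reward.

**Corollary 5.4 (Held-out prompts).** *Let $H+1\ge\lceil2^{16}\ln(2m)\rceil$, and let $a_{\rm src}>0$ be the probability that a source transition follows the mechanism. Suppose we are given a policy with training success at least $1/2+\epsilon$. Using at most $32a_{\rm src}^{-2}\ln(6/\delta)+2H+6$ fresh source tokens, a statistical learner with budget polynomial also in $1/\delta$ and $1/a_{\rm src}$ is correct on every held-out prompt with probability at least $1-3\delta$.*

The next result gives the cost of obtaining the edge. Assume that the public part of $\eta$ is known, so that $B=2$.

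**Proposition 5.5 (Unseen transitions and reward budget).** *Let $H^2\le m$ and $0<\beta\le1/2$. Suppose the source reveals $\theta$ on a fixed set of entries which, for each $z$, omits a fraction between $\beta/2$ and $\beta$ of the entries $\theta_{v,z}$.*

1. *For every $\theta$, a statistical learner with budget $(me^{\beta H})^{O(1)}$ reaches success $0.99$ with probability $0.99$.*
2. *For uniform $\theta$ and suitable valid replies, any statistical learner with budget $N$ reaches edge $1/N$ with probability at most $4e^6N^3e^{-\beta H/4}$.*

A polynomial budget therefore suffices exactly when $\beta=O(\log m/H)$. At logarithmic horizon, rewards can compensate for a constant fraction of unseen transitions. At the longer horizons covered here, statistical learners need almost the whole table, although Gaussian elimination needs only $O(H)$ source tokens.

## 6 Discussion

**Rewards can teach execution.** In the neural construction of Yang and Li, execution exists before reward training begins. Theorem 4.1 shows that efficient learning does not require this. A weak correlation with the final answer suffices, even if the base model never represents an individual step.

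**Edge and entry accuracy.** Theorem 5.1 concerns the best policy on a short list computed from $O$. Such a list can repair the output format or force each possible first operation. A checkpoint with zero entry accuracy can therefore supply a large edge. In the single-world comparison of Yang and Li, final successes of 51.76%, 51.27% and 100% lie near the levels $1/2$ and $1$. This is consistent with our results, although we do not analyze their optimizer.

**Scope.** Our polynomials have large degrees. The learner trains wrappers, and we do not prove that ordinary fine-tuning achieves the same guarantee. Words are uniform apart from the closing symbol, and the cost is polynomial in the number of states. Necessity of an edge in the source data is specific to statistical learners, as Gaussian elimination shows.

## 7 Conclusion

For indecomposable sequential computations, statistical reward learning requires exactly one thing from pretraining: an efficiently obtainable edge over chance. Terminal rewards on full-length prompts can then complete the computation on the training distribution.

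# Appendix

## A Reading map

| Question | Proof |
|---|---|
| Wrapper training and its cost | Appendix B |
| Permutation worlds (Theorem 4.1) | Appendix C |
| Irreversible operations and hidden states | Appendix D |
| Requirements on source data (Section 5) | Appendix E |

Only Corollary 5.4 relies on a theorem from another paper.

## B Training the wrappers

Let $\mathcal P$ be a convex subset of a vector space that carries a linear functional $J$ and a Hilbert seminorm. Assume $|J|\le1$ and $\|\cdot\|\le1$ on $\mathcal P$. Let $\mathcal W$ be a convex set of linear maps that preserve $\mathcal P$. Define $\Phi$ by (4.1), with $0<\gamma\le1/2$.

**Lemma B.1 (Ascent produces an approximate fixed point).** *Suppose some $U\in\mathcal W$ satisfies $\Phi(U\pi)\ge\Phi(\pi)$ for all $\pi\in\mathcal P$. For $t<n$, let $\pi_{t+1}\in\mathcal W\pi_t$ maximize $\Phi$ over $\mathcal W\pi_t$ to within $\gamma/(2n)$. Then $\bar\pi=\frac1n\sum_{t<n}\pi_t$ satisfies*
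$$J(\bar\pi)\ge J(\pi_0)-\gamma,\qquad \|\bar\pi-U\bar\pi\|\le\xi:=5/\sqrt{\gamma n}.$$

*Proof.* Comparison with $U\pi_t$ gives $\Phi(\pi_{t+1})\ge\Phi(\pi_t)-\gamma/(2n)$. Hence, for all $t\le n$,
$$J(\pi_t)\ge\Phi(\pi_t)\ge\Phi(\pi_0)-\gamma/2\ge J(\pi_0)-\gamma .$$

Put $d_t=\|\pi_{t+1}-U\pi_t\|$. The midpoint of $\pi_{t+1}$ and $U\pi_t$ lies in $\mathcal W\pi_t$, so
$$\Phi(\pi_{t+1})+\frac{\gamma}{2n}\ \ge\ \frac{\Phi(\pi_{t+1})+\Phi(U\pi_t)}2+\frac\gamma8d_t^2 .$$
Thus $\frac\gamma4d_t^2\le\Phi(\pi_{t+1})-\Phi(\pi_t)+\gamma/n$. Since $-1-\gamma/2\le\Phi\le1$, summing gives $\sum_td_t^2\le11/\gamma$. By linearity,
$$\bar\pi-U\bar\pi=\frac1n\sum_{t<n}(\pi_{t+1}-U\pi_t)+\frac{\pi_0-\pi_n}n .$$
Its seminorm is at most $\sqrt{11/(\gamma n)}+2/n\le\xi$. ∎

**Lemma B.2 (Cost of one round).** *Put $\vartheta=\gamma/(6n)$. A round reduces to $\lceil\vartheta^{-1}\ln(3/\vartheta)\rceil$ maximizations over $\mathcal W\pi_t$, each to within $\vartheta$, of linear functionals*
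$$L_\rho(\pi)=J(\pi)-\gamma\langle\rho,\pi\rangle,\qquad\rho\in\mathcal W\pi_t .$$
*For the wrappers of Section 4.2, and either regularizer of Section 4, all $n$ rounds have statistical budget $\mathrm{poly}(q,k,|C|,H,n,1/\gamma)$.*

*Proof.* Start from any $\rho\in\mathcal W\pi_t$. Its gap $g=\sup\Phi-\Phi(\rho)$ is at most $3$. Find a $\vartheta$-maximizer $\pi'$ of $L_\rho$ and replace $\rho$ by $(1-\vartheta)\rho+\vartheta\pi'$. This changes $\Phi$ by
$$\vartheta\big(L_\rho(\pi')-L_\rho(\rho)\big)-\tfrac{\gamma}{2}\vartheta^2\|\pi'-\rho\|^2\ \ge\ \vartheta(g-\vartheta)-\vartheta^2,$$
because concavity gives $\sup L_\rho-L_\rho(\rho)\ge g$. After $i$ steps the gap is at most $3(1-\vartheta)^i+2\vartheta$. The stated number of steps makes this at most $3\vartheta=\gamma/(2n)$.

Now consider the wrappers of Section 4.2. Draw a prompt $x'=(s',ua,c')$ and an answer $Y\sim\rho(\cdot\mid x')$. For the two regularizers, respectively, put
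$$G(y')=\mathbf 1\{y'=y^*(x')\}-\gamma\mathbf 1\{y'=Y\},$$
$$G(y')=\mathbf 1\{y'=y^*(x')\}\big(1-\gamma\mathbf 1\{y'=Y\}\big).$$
For given $(s,b)$, also draw $\tilde c\sim\kappa(\cdot\mid bu)$ and $\tilde y\sim\pi_t(\cdot\mid s,bu,\tilde c)$, independently of $Y$. Each number
$$M(j,s,b,c,y,y')=\mathbb E\big[\mathbf 1\{x'\text{ has header }j,\ \tilde c=c,\ \tilde y=y\}\,G(y')\big]$$
is one statistical query. A deterministic wrapper has value
$$L_\rho(W\pi_t)=\sum_{j,c,y}M\big(j,\mathrm{in}(j),c,y,\mathrm{out}(j,c,y)\big).$$
There are $q^2k|C|^2$ terms, so tolerance $\vartheta/(2q^2k|C|^2)$ suffices. The estimated sum can be maximized separately for each $j$: for each $(s,b)$ choose the best $y'$ for every $(c,y)$, and then choose the best $(s,b)$.

Each trained wrapper mixes polynomially many tables and calls the previous policy once. All query procedures therefore run in polynomial time. ∎

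**Lemma B.3 (The honest wrapper).** *In a permutation or stationary world, define $U$ as follows. On $x'=(s',ua,c')$, draw $(r,b)$ with probability*
$$\frac{\mu(r)\,\mathbf 1\{T_br=\eta s'\}}{k\,\mu(\eta s')}.$$
*Call the policy on $x=(\eta^{-1}r,bu,c)$ with $c\sim\kappa(\cdot\mid bu)$, and map its answer $y$ to $A_{c'}T_aA_c^{-1}y$. Then $U$ is a wrapper, and it maps $y^*(x)$ to $y^*(x')$. If $x'$ has the prompt law, so does $x$.*

*Proof.* Stationarity makes the probabilities sum to one. Drawing $(r,b)$ in advance for every header expresses $U$ as a mixture of deterministic wrappers. Since $y^*(x)=A_cT_u\eta s'$, the output map sends it to $A_{c'}T_{ua}\eta s'$. Finally, if $\eta s'\sim\mu$, then $(r,b)$ has probability $\mu(r)/k$ and is independent of $u$. ∎

## C Completion in permutation worlds

Identify each permutation $T$ with the matrix sending $e_r$ to $e_{T(r)}$. Let $\Pi_\pi(w,c)$ have entry $\pi(y\mid s,w,c)$ in row $y$ and column $s$. Define the column-stochastic *error matrix* $K_\pi$ by
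$$\Pi_\pi(w,c)=A_cT_w\,K_\pi(w,c)\,\eta .$$
For any matrix-valued function $K$, put $\|K\|^2=\mathbb E\|K(w,c)\|_F^2/q$ and
$$(\mathcal UK)(ua,c')=\mathbb E_{b,c}\big[T_bK(bu,c)T_b^{-1}\big],$$
where $b$ is uniform and $c\sim\kappa(\cdot\mid bu)$. The map $\mathcal U$ preserves the expected trace. By Jensen's inequality it is a contraction.

**Lemma C.1 (Error matrices).** *We have $J(\pi)=\mathbb E\operatorname{tr}K_\pi/q$ and $K_{U\pi}=\mathcal UK_\pi$. The linear map $\pi\mapsto K_\pi$ is an isometry. Consequently $\Phi(U\pi)\ge\Phi(\pi)$.*

*Proof.* The first identity follows from $p_\pi(s,w,c)=K_\pi(w,c)_{\eta s,\eta s}$. Permutation matrices preserve the Frobenius norm, which gives the isometry. The honest wrapper draws $b$ uniformly and takes $r=T_b^{-1}\eta s'$. Therefore
$$\Pi_{U\pi}(ua,c')=\mathbb E_{b,c}\big[A_{c'}T_aA_c^{-1}\,\Pi_\pi(bu,c)\,\eta^{-1}T_b^{-1}\eta\big]=A_{c'}T_{ua}\,(\mathcal UK_\pi)(ua,c')\,\eta .$$
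So $U$ preserves $J$ and does not increase the norm. ∎

**Lemma C.2 (Approximate fixed points are symmetric).** *For every $K$ there is a constant matrix $K_*$ that commutes with every $T_a$ and satisfies*
$$\operatorname{tr}K_*=\mathbb E\operatorname{tr}K,\qquad \|K-K_*\|\le(H+2kq^4)\,\|K-\mathcal UK\| .$$
*It is an average of conjugates of values of $K$ by permutation matrices.*

*Proof.* By induction on $1\le i\le H$, the function $\mathcal U^iK$ depends on neither the closing symbol nor the last $i$ letters. Thus $X=\mathcal U^HK$ is constant. Contraction gives
$$\|K-X\|\le H\|K-\mathcal UK\|,\qquad \|X-\mathcal UX\|\le\|K-\mathcal UK\| .$$

Let $K_*$ be the average of $gXg^{-1}$ over the group generated by the operations, and put $D=X-K_*$. The entries of $D$ have mean zero on each orbit of ordered pairs of states. Two pairs in an orbit are joined by a simple path of fewer than $q^2$ moves $(r,r')\mapsto(T_br,T_br')$. By Cauchy–Schwarz, each squared entry of $D$ is at most $q^2\sum_b\|D-T_bDT_b^{-1}\|_F^2$. Summing over entries,
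$$\|D\|_F^2\le q^4\sum_b\|D-T_bDT_b^{-1}\|_F^2=2kq^4\langle D,D-\mathcal UD\rangle_F .$$
Since $D-\mathcal UD=X-\mathcal UX$, we obtain $\|D\|\le2kq^4\|X-\mathcal UX\|$. ∎

**Lemma C.3 (A symmetric error determines a level).** *Let $K_*$ be column-stochastic and commute with every $T_a$. Join two states if their rows in $K_*$ differ by at most $\omega$ in maximum norm. The connected components form an invariant partition $\mathcal B$ with*
$$|\mathcal B|/q\ \ge\ \operatorname{tr}K_*/q-q\omega .$$

*Proof.* Commutation means $K_*(T_ar,T_as)=K_*(r,s)$, so each $T_a$ is an automorphism of the graph. If $r$ and $r'$ lie in a component $V$, then $K_*(r',r)\ge K_*(r,r)-q\omega$. Column $r$ sums to one, so $K_*(r,r)\le1/|V|+q\omega$. Now sum over $r$. ∎

**Proof of Theorem 4.1.** Set
$$\gamma=\epsilon/2,\qquad\omega=\epsilon/(2q),\qquad n=\big\lceil2^{17}q^3(H+2kq^4)^2\epsilon^{-4}\big\rceil .$$
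Compute $\bar\pi$ using Lemma B.2. Lemmas B.1, C.1 and C.2 give a column-stochastic $K_*$ that commutes with the mechanism and satisfies
$$\operatorname{tr}K_*/q\ge J(\pi_0)-\epsilon/2,\qquad \mathbb E\|K_{\bar\pi}-K_*\|_F^2\le q(H+2kq^4)^2\xi^2\le\epsilon\omega^2/512 .$$
The partition from Lemma C.3 has $|\mathcal B|/q\ge J(\pi_0)-\epsilon$. Since $|\mathcal B|/q$ is a level, it is at least $\lceil J(\pi_0)-\epsilon\rceil_T$. It remains to reach success $|\mathcal B|/q-\epsilon$.

*Estimating the policy matrix.* Given $(w,c)$, sample $\bar\pi$ from each initial state $O(\omega^{-2}\log(q/\epsilon))$ times. This gives an estimate $\hat\Pi$ within $\omega/8$ of $\Pi_{\bar\pi}(w,c)$ in every entry, except with probability $\epsilon/8$. Call $\hat\Pi$ *good* if it is entrywise within $\omega/4$ of $A_cT_wK_*\eta$. By Markov's inequality, the estimate at a random $(w,c)$ is good with probability at least $1-\epsilon/4$. In a good estimate, row $A_cT_w(r)$ is within $\omega/4$ of row $r$ of $K_*\eta$.

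*Prototypes.* Compute estimates at $\lceil\log_2(1/\delta)\rceil$ independently sampled pairs $(w,c)$, and call all their rows *prototypes*. With probability at least $1-\delta$, one estimate is good. In that case every state $s$ has a prototype $v_s$ within $\omega/4$ of row $\eta s$ of $K_*\eta$.

*Decoding.* The decoder with prototype $v$ computes $\hat\Pi$ for the current prompt. It answers uniformly among the states whose rows are within $\omega/2$ of $v$, and arbitrarily if there are none.

Suppose the initial state is $s$, the prototype is $v_s$, and $\hat\Pi$ is good. Then the target $A_cT_w\eta s$ is a candidate. If $A_cT_w(r)$ is a candidate, rows $r$ and $\eta s$ of $K_*$ differ by at most $\omega$, so $r$ lies in the cell of $\eta s$. The reciprocal of this cell's size has average $|\mathcal B|/q$ over $s$. The assignment $s\mapsto v_s$ therefore has success at least $(1-\epsilon/4)|\mathcal B|/q$.

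*Selecting prototypes.* Success is a sum of contributions from the $q$ initial states. For every state and prototype, estimate the contribution by one query of tolerance $\epsilon/(4q)$. Choosing the best estimate for each state loses at most $\epsilon/2$ in total. ∎

## D Irreversible operations and hidden states

**Proof of Theorem 4.2.** Use the seminorm $\|\pi\|^2=\mathbb E\,p_\pi^2$. For a function $p$ of prompts, put $(Pp)(x')=\mathbb E[p(x)\mid x']$, where $x$ is the prompt drawn in Lemma B.3. That lemma shows that $P$ preserves means, that it contracts $L^1$, and that $p_{U\pi}\ge Pp_\pi$ pointwise. The function $\varphi(p)=p-\gamma p^2/2$ is increasing and concave on $[0,1]$. Hence
$$\Phi(U\pi)\ge\mathbb E\varphi(Pp_\pi)\ge\mathbb E\varphi(p_\pi)=\Phi(\pi).$$

Apply Lemmas B.1 and B.2 with $\gamma=\epsilon/2$, and write $p=p_{\bar\pi}$. Then $\mathbb Ep\ge J(\pi_0)-\epsilon/2$ and
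$$\mathbb E(Pp-p)_+\le\mathbb E|p_{U\bar\pi}-p|\le\xi .$$
Since $Pp-p$ has mean zero, $\|Pp-p\|_1\le2\xi$. Consequently $\|P^ip-p\|_1\le2i\xi$.

Starting from a random prompt $x'$, make $t=H+i$ successive draws as in Lemma B.3. They produce, backwards, a path $r_0,b_1,r_1,\ldots,b_t,r_t=\eta s'$. Its probability telescopes to $\mu(r_0)k^{-t}$, so it is a stationary forward path. The last prompt drawn depends only on $r_0,b_1,\ldots,b_H$ and a closing symbol. Given that prompt, $\eta s'$ has law $\bar T^i(r_H,\cdot)$, while the word and closing symbol of $x'$ retain their original law independently.

For any function $|g|\le1$ of prompts, let $\bar g(r)$ be its mean given $\eta s'=r$. Then
$$\mathbb E\big[g\,(P^{H+i}p-\mathbb Ep)\big]=\mathbb E\Big[p(x)\sum_r\big(\bar T^i(r_H,r)-\mu(r)\big)\bar g(r)\Big],$$
where on the right $x=(s,w,c)$ is a random prompt and $r_H=T_w\eta s$. The average of this expression over $i<\ell$ is at most $t_*/\ell$ in absolute value. Therefore
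$$\|p-\mathbb Ep\|_1\le2(H+\ell)\xi+t_*/\ell .$$
Take $\ell=\lceil4t_*/\epsilon^2\rceil$ and choose $n$ so that $\xi\le\epsilon^2/(8(H+\ell))$. The right side is then at most $\epsilon^2/2$, and Markov's inequality gives the first claim.

For the second claim, the empirical answer frequencies are all accurate to $\epsilon/2$ with probability at least $1-\epsilon$. On a prompt with $p(x)\ge J(\pi_0)-\epsilon$, every answer at least as frequent as the target then has probability above $1/(B+1)$. There are at most $B$ such answers. ∎

**Proof of Theorem 4.3.** Let $F_0(w)=\pi_0(1\mid w)$. The success of $\pi_0$ equals $2\operatorname{Cov}(F_0,f)$ plus the success of a prompt-independent guess with the same mean. Hence $\operatorname{Cov}(F_0,f)\ge\epsilon$, and $o$ is not constant.

Set $\gamma=\epsilon/2$. Choose $n$ minimal so that $\zeta:=(H+2kq^4+1)\xi\le\epsilon^{3/2}/(8q)$. Then choose $d$ minimal so that $\delta_d:=4q^5\lambda^d\le\vartheta/(4q)$. For fixed $k$ and $\lambda$, the number $k^d$ is polynomial. If $H\le2d$, learn $f$ with one query per word. Otherwise write $w=huc$ with $|h|=|c|=d$, and let $\mathcal H=L^2(\Sigma^d\times\Sigma^d)$ under the uniform law.

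*Prefixes and suffixes represent states.* Let $\mathcal X$ be the space of $q\times q$ matrices with zero row and column sums, with norm $|X|=\|X\|_F/\sqrt{q-1}$. Put $E=I-\mathbf 1\mathbf 1^\top/q$. Let $\bar o$ be the mean of $o$ over states, $v=o-\bar o\mathbf 1$, and $\sigma^2=\|v\|_2^2/q\in[1/(2q),1/4]$. Define $\iota:\mathcal X\to\mathcal H$ by
$$(\iota X)(h,c)=\sigma^{-1}v^\top T_cXT_he_{s_0}.$$
Then $f(huc)-\bar o=\sigma\,\iota(T_uE)(h,c)$. Moreover, $\|\iota X\|^2=\sigma^{-2}\operatorname{tr}(X^\top M_1XM_2)$, where
$$M_1=\mathbb E_c\,T_c^\top vv^\top T_c,\qquad M_2=\mathbb E_h\,T_he_{s_0}e_{s_0}^\top T_h^\top .$$
By mixing, these matrices are entrywise within $q^2\lambda^d$ of $\sigma^2qE/(q-1)$ and $I/q$. Substituting the limits gives exactly $|X|^2$. The substitution changes the trace by at most $2q^3\lambda^d\|X\|_F^2$, so
$$\big|\|\iota X\|^2-|X|^2\big|\le\delta_d|X|^2 .$$
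The polar factor $\iota_0$ of $\iota$ is thus an isometry with $\|\iota-\iota_0\|\le\delta_d$. Put $Y(u)=\sigma\iota_0(T_uE)$.

*Training.* Let $\mathcal P$ consist of the maps $F$ from $\Sigma^{H-2d}$ to the unit ball of $\mathcal H$, with the $L^2$ norm and $J(F)=\mathbb E\langle F(u),Y(u)\rangle$. We also regard $F$ as a real function of $w$, so that $F_0\in\mathcal P$. Since $\sigma\le1/2$ and $|\bar o-\mathbb Ef|\le\delta_d/2$,
$$|J(F)-\operatorname{Cov}(F,f)|\le\delta_d. \tag{D.1}$$
Take wrappers $(WF)(ua)=\mathbb E_b\,L_{a,b}F(bu)$, where the $L_{a,b}$ are linear contractions of $\mathcal H$. The honest wrapper $U$ has
$$L_{a,b}(z)=\iota_0\big(T_a(\iota_0^*z)T_b^{-1}\big).$$
It preserves $J$ and contracts the norm, so Lemma B.1 applies.

Drawing the letters $b$ and calling $\pi_0$ on $k^{2d}$ words gives an unbiased sample of $F_t(u)$ in the unit ball. For the linear step of Lemma B.2, replace $J$ by the covariance. The resulting objective is $\mathbb E_{a,b}\langle L_{a,b},\Gamma_{a,b}\rangle_{\rm HS}$, where
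$$\Gamma_{a,b}=\mathbb E_u\big[(f-\mathbb Ef-\gamma\rho)(ua)\otimes F_t(bu)\big].$$
Polynomially many queries of inverse-polynomial tolerance estimate these matrices well enough to determine every wrapper's value within $\vartheta/4$. A singular value decomposition maximizes the estimate over contractions. By (D.1), the result is a $\vartheta$-maximizer of $L_\rho$.

*Decoding.* Let $\bar F$ be the average predictor, and write $(U\bar F)(u)=\iota_0(T_uK(u))$ with $K(u)\in\mathcal X$. On such predictors, $U$ acts on $K$ as $\mathcal U$ does, with horizon $H-2d$ and no closing symbol. Also $\|U\bar F-U^2\bar F\|\le\xi$.

Lemma C.2 is unaffected by rescaling the norm, so it gives a nearby commuting matrix $K_*\in\mathcal X$. The mixing assumption makes the group transitive on distinct pairs. Hence $K_*=\chi\sigma E$ for a scalar $\chi$, and
$$\|\bar F-\chi Y\|\le\zeta,\qquad \chi\sigma^2=J(\bar F)\ge\epsilon-\delta_d-\gamma\ge\epsilon/4 .$$
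It follows that $\chi\ge\epsilon$ and
$$\|\bar F/\chi-(f-\bar o)\|\le\zeta/\epsilon+\delta_d\le\sqrt\epsilon/(4q).$$
Now $|f-\bar o|\ge1/q$ everywhere. Outside a set of words of probability $\epsilon/4$, the value $\bar F(w)$ therefore has the sign of $f(w)-\bar o$ and magnitude at least $\epsilon/(2q)$. Its samples are bounded by $k^d$. Polynomially many samples determine the sign, and hence $f(w)$, except with probability $\epsilon/2$. ∎

## E Requirements on source data

For a query $\phi$, call $\mathbb E\phi(x,Y)$, with $Y$ uniform in $\Lambda(x)$, its *null mean*. Put
$$\Delta(\phi)=\mathbb E\phi(x,y^*(x))-\mathbb E\phi(x,Y).$$

**Lemma E.1 (A test gives a policy).** *Each query $\phi$ defines two policies with edges $\pm\Delta(\phi)/(2B)$.*

*Proof.* Draw $Y$ uniformly from $\Lambda(x)$. Output it with probability $(1\pm\phi(x,Y))/2$, and otherwise output a fresh uniform element of $\Lambda(x)$. The success is
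$$\frac{1\pm\mathbb E\phi(x,y^*)}{2B}+\frac{1\mp\mathbb E\phi(x,Y)}{2B}=\frac1B\pm\frac{\Delta(\phi)}{2B}.\qquad∎$$

**Proof of Theorem 5.1.** For part 1, estimate each policy's success within $1/(4N)$. The policy with the best estimate has edge at least $1/(2N)$. Apply Theorem 4.1 with accuracy $\min\{\epsilon,1/(4N)\}$. The level in its conclusion exceeds $1/B$, so it equals one.

For part 2, simulate the learner, replying to each query with a Monte Carlo estimate of its null mean. With polynomially many self-generated samples, all estimates are within $1/(2N)$ with probability at least $5/6$. List the simulated output and the two policies of Lemma E.1 for each query.

Couple the simulation to a real run whose oracle returns the simulated reply when that reply is valid, and the exact mean otherwise. With probability at least $1/2$, the estimates are accurate and the real run succeeds. If some simulated query has $|\Delta(\phi)|>1/(2N)$, one of its policies has the required edge. Otherwise all simulated replies are valid. The two runs then coincide, and the listed output has edge at least $1/N$. ∎

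**Proof of Theorem 5.2.** Pad the algorithm to exactly $N$ reward queries. Choose $i$ uniformly in $\{1,\ldots,N\}$, run the first $i-1$ queries with true rewards, and save the algorithm's state. Define $\phi(x,y)$ as its final bit when query $i$ presents $x$ and is scored against $y$, and all later queries use placebo rewards. Evaluating $\phi$ needs no further true rewards.

Averaged over the saved state, $\Delta(\phi)$ is the change in the mean output when query $i$ switches from placebo to true reward. These changes telescope, so $|\mathbb E\Delta(\phi)|\ge N^{-2}$. Since $|\Delta(\phi)|\le1$, we have $|\Delta(\phi)|\ge1/(2N^2)$ with probability at least $1/(2N^2)$. Repeat the construction $O(N^2\log(2/\delta))$ times, and apply Lemma E.1 and part 1 of Theorem 5.1. ∎

**Proof of Proposition 5.3.** We first show that every nonempty proper subset $R$ of $S$ satisfies
$$\Pr_w[T_wR\ne R]\ge1/(2k). \tag{E.1}$$
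Suppose not, and split $w=w'w''$ with $|w'|=i$. The independent sets $T_{w'}R$ and $T_{w''}^{-1}R$ agree with probability above $1-1/(2k)$. So $T_{w'}R$ equals some fixed set $R_i$ with probability above $1-1/(2k)$, and $R_0=R_H=R$. Hence $T_aR_i=R_{i+1}$ with probability above $1-1/k$ over $a$, which means for every $a$. Thus $R$ is closed under $\bar T^H$. This is impossible, because $\bar T^H$ is irreducible.

Now repeat the following step. Draw $u\in\Sigma^{H-1}$. For each previously known entry $T_b(s)=s'$ and each $a$, let $r$ and $r'$ be the policy's answers on $(s,bu)$ and $(s',ua)$, and record $T_a(r)=r'$. The record is correct whenever both answers are.

While all answers are correct, let $R$ be the set of states whose entries are all known. It is nonempty after one step. Each later step adds $T_{bu}R$ for every $b$. By (E.1), this enlarges $R$ with probability at least $1/(2k)$ unless $R=S$. So $O(kq\log(q/\delta))$ steps suffice, except with probability $\delta/2$.

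Each step makes at most $2qk^2$ calls, and each call errs with probability at most $qk\epsilon_0$. An inverse-polynomial $\epsilon_0$ bounds the total error probability by $\delta/2$. ∎

**Proof of Corollary 5.4.** We use the theorem "A matched low-source query regime" of Yang and Li (2026, Appendix C). For suffix length at least $\lceil2^{16}\ln(2m)\rceil$, it provides a polynomial-time learner that uses the stated number of source tokens and $Q=\mathrm{poly}(m,\log(1/\delta))$ verifier calls on fresh training prompts. With probability at least $1-\delta$, that learner executes every held-out prompt correctly.

Apply Theorem 4.1 with accuracy $\min\{\epsilon/2,\delta/Q\}$. Except with probability $\delta$, it gives a policy with training error at most $\delta/Q$. Run their learner on self-generated training prompts, using this policy's answer as the verifier's endpoint. All other verifier checks are public. The simulation differs from a true run with probability at most $\delta$. ∎

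**Proof of Proposition 5.5.** *Upper bound.* All $H$ steps of $w$ use revealed entries with probability at least $(1-\beta)^H\ge e^{-2\beta H}$. This event can be recognized from the prompt. Split it into $m^3$ cases according to the initial public state and the entry used by the closing operation. Within each case, the target is determined by the prompt, the revealed entries and one unknown bit.

For every case and every value of that bit, list the policy that computes the answer in that case and guesses within $\Lambda(x)$ elsewhere. One of these $2m^3$ policies has edge at least $e^{-2\beta H}/(2m^3)$. Apply part 1 of Theorem 5.1.

*Lower bound.* Condition on $\eta$ and the revealed entries. Let $\mathrm{odd}(x)$ be the set of unrevealed entries that $x$ uses an odd number of times. For a fixed query $\phi$, there is a function $|\psi|\le1$, independent of the unrevealed entries, such that
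$$\Delta(\phi)=\mathbb E_x\Big[\psi(x)\prod_{(v,z)\in\mathrm{odd}(x)}(-1)^{\theta_{v,z}}\Big].$$
Orthogonality of parities gives
$$\mathbb E_\theta\Delta(\phi)^2\le\Pr_{x,x'}[\mathrm{odd}(x)=\mathrm{odd}(x')]\le\max_{|V|\le H+2}\Pr_x[\mathrm{odd}(x)=V].$$

Fix $V$. Call a step of $w$ *old* if its entry lies in $V$ or was used earlier, counting the step $\eta$. Call it *new* if its entry is unrevealed and the step is not old. Given the past, a step is old with probability at most $p=(2H+2)/m$ and new with probability at least $\beta/2-p$. Since $Hp\le4$,
$$\mathbb E\,2^{\#\mathrm{old}-\#\mathrm{new}}\le\big(1+\tfrac32p-\tfrac14\beta\big)^H\le e^6e^{-\beta H/4}.$$
If $\mathrm{odd}(x)=V$, every new entry must recur at an old step or at the closing operation. Then $\#\mathrm{new}\le\#\mathrm{old}+1$. Markov's inequality yields
$$\mathbb E_\theta\Delta(\phi)^2\le2e^6e^{-\beta H/4}.$$

Let the oracle return the null mean whenever it is valid. Fix the learner's randomness and follow the run with null replies. It makes at most $N$ queries and outputs a policy $\pi$. Regard $\pi(y\mid x)$ as one more query; its null mean is at most $1/2$. By Markov's inequality and a union bound, all these queries have $|\Delta|<1/N$, except with probability $4e^6N^3e^{-\beta H/4}$. On that event the null replies are valid, and $\pi$ has edge below $1/N$. ∎
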